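\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\begin{document}
\title{A short proof for accelerated gradient methods with small-dimensional relaxation oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, a short proof is given for the main theorem of Nesterov, Gasnikov, Guminov and Dvurechensky on the accelerated gradient method with small-dimensional relaxation. One argument covers the smooth and the universal forms of the theorem, for any norm, without convexity, and with the original constants. The usual recurrence for the sum of weights $A_k$ is not solved. It is replaced by a look at the single iteration where $A_k/k^2$ is smallest. The H\"older case then follows by substituting a constant. We also derive the convergence rates and the primal-dual bounds.

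\medskip\noindent\textbf{Keywords:} accelerated gradient descent, line-search, universal methods, estimating sequences

\noindent\textbf{AMS classification:} 90C25, 68Q25
\end{abstract}

\section{Introduction}

Line-search was used to accelerate gradient methods already by Nemirovski and Yudin; see \cite{DO} for an account. Nesterov, Gasnikov, Guminov and Dvurechensky \cite{NGGD} combined it with estimating sequences and obtained the Accelerated Gradient Method with Small-Dimensional Relaxation (AGMsDR), which needs no smoothness parameters. Besides the iterates $x^k$, the method maintains a function $\psi_k$, equal to a prox-term plus linearizations of the objective $f$ taken with weights $a_1,\dots,a_k$. Their main theorem \cite[Theorem~1]{NGGD} says that, for an $L$-smooth and possibly non-convex $f$ and for $A_k=a_1+\dots+a_k$,
\[
A_kf(x^k)\leqslant\min_x\psi_k(x),\qquad A_k\geqslant\frac{k^2}{4L}.
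\]
Its universal form \cite[Theorem~8]{NGGD}, for H\"older-continuous subgradients and a target accuracy $\eps$, has a separate and longer proof.

In this paper, we obtain both forms from one statement, Theorem~\ref{Th:main}. The idea is to consider the index $j\leqslant N$ at which $A_j/j^2$ is smallest. Comparison with the preceding index gives $a_j\leqslant 2A_j/j$, and the equation defining $a_j$ then bounds $A_j/j^2$ from below. This step works in the same way for $\eps=0$ and $\eps>0$, and no H\"older exponent appears in it.

Further, we deduce the convergence rates \cite[Theorems~2, 3, 9]{NGGD} and the primal-dual bounds \cite[Theorem~12]{NGGD}. The restarted and strongly convex modifications in \cite{NGGD} are different algorithms and are not considered here.

\textbf{Related work.}
The analysis of AGMsDR has two parts. The first is the inequality for $\psi_k$. Here we use the estimating sequence step of \cite{N05,NGGD}, only written more compactly, and we claim no new idea; see \cite{DO} for another presentation.

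The second part is the growth of $A_k$. For smooth objectives, the shortest argument known to us bounds $\sqrt{A_{k+1}}-\sqrt{A_k}$ and sums over $k$; see \cite[proof of Theorem~5]{NGGD} and compare \cite[Theorem~6.1]{VRNSS}. For H\"older objectives, the standard argument is that of \cite{N15}. One bounds $f$ by a quadratic with a tolerance $\eps a_{k+1}/A_{k+1}$ that changes at every step, derives a non-linear recurrence for $A_k$, and sums the increments of $A_k^{(1+\nu)/(1+3\nu)}$. This route is followed in \cite{NGGD}. Concavity shortens its last stage \cite{GN,Gr}, but the recurrence remains, and for sums of H\"older functions it is the main difficulty \cite{Gr}.

Our proof needs none of these three stages. For smooth objectives alone the known proof is already short and the saving is modest: a summation becomes a comparison of two neighbouring terms. The larger saving is that the universal form no longer needs an analysis of its own.

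Treating a H\"older function as a smooth one with a fixed error is an idea of \cite{DGN}, where the method is tuned to that error. The constant we use for it comes from \cite[Lemma~2]{N15}, and we include its one-line proof. Guarantees not tied to a H\"older class are known for backtracking methods \cite{N25,ZG}. Our contribution is the choice of the extremal index, which we have not seen used for this purpose.

The paper is organized as follows. Section~\ref{S:smooth} contains the method, the main proof and the rates for smooth objectives. Section~\ref{S:univ} treats H\"older-continuous subgradients, and Section~\ref{S:pd} treats linear constraints.

\textbf{Notation.}
Throughout, $E$ is a finite-dimensional real space with a norm $\|\cdot\|$, and $\|\cdot\|_*$ is the dual norm on $E^*$. For $g\in E^*$, we write $g^{\#}$ for a unit vector with $\la g,g^{\#}\ra=\|g\|_*$. We fix a differentiable function $d$ on $E$ that is $1$-strongly convex with respect to $\|\cdot\|$, and put $V(x,z)=d(x)-d(z)-\la\nabla d(z),x-z\ra$. The objective $f$ is locally Lipschitz, and $\nabla f(x)$ is an element of its Clarke subdifferential. This is the gradient if $f$ is continuously differentiable and an ordinary subgradient if $f$ is convex.

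\section{Adaptive method for smooth problems}\label{S:smooth}

We study the problem $f(x)\to\min_{x\in E}$ and write $x_*$ for a solution. Fix a number of steps $N\geqslant1$ and a parameter $\eps\geqslant0$. Our assumption is that, for some $L>0$,
\begin{equation}\label{eq:model}
f(x)\leqslant f(y)+\la\nabla f(y),x-y\ra+\frac L2\|x-y\|^2+\frac{\eps}{N},\qquad\forall x,y\in E.
\end{equation}
If $f$ is $L$-smooth, i.e.\ $\|\nabla f(x)-\nabla f(y)\|_*\leqslant L\|x-y\|$, integration along $[y,x]$ gives \eqref{eq:model} with $\eps=0$.

For $\eps=0$, Algorithm~\ref{Alg} is Algorithm~1 of \cite{NGGD}. For $\eps>0$, its option b) is the universal Algorithm~5 of that paper. We have only cleared the denominators in the equations for $a_{k+1}$.

\begin{algorithm}[ht]
\caption{AGMsDR with parameter $\eps\geqslant0$}\label{Alg}
\begin{algorithmic}[1]
\STATE Set $A_0=0$, $v^0=x^0$, $\psi_0(x)=V(x,x^0)$.
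\FOR{$k\geqslant0$}
\STATE Let $y^k$ minimize $f$ on the segment $[v^k,x^k]$. Set $g_k=\nabla f(y^k)$, $G_k=\|g_k\|_*$.
\STATE Option a), for known $L$ and $\eps=0$. Let $x^{k+1}$ minimize $\la g_k,x-y^k\ra+\frac L2\|x-y^k\|^2$ on $E$, and let $a_{k+1}$ be the larger root of $La^2=A_k+a$.

Option b). Let $x^{k+1}$ minimize $f$ on the ray $\{y^k-hg_k^{\#}:h\geqslant0\}$, and let $a_{k+1}$ be the larger root of
\begin{equation}\label{eq:weight}
a^2G_k^2=2(A_k+a)\big(f(y^k)-f(x^{k+1})\big)+\eps a.
\end{equation}
\STATE Set $A_{k+1}=A_k+a_{k+1}$ and $\psi_{k+1}(x)=\psi_k(x)+a_{k+1}\{f(y^k)+\la g_k,x-y^k\ra\}$.
\STATE Let $v^{k+1}$ minimize $\psi_{k+1}$ on $E$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

As in \cite{NGGD}, the minimum on the ray is assumed to be attained, and option b) ends if it meets a stationary point. Thus $G_k>0$ at each of its completed steps.

From line 3 we need only that
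\begin{equation}\label{eq:search}
f(y^k)\leqslant f(x^k),\qquad\la g_k,v^k-y^k\ra\geqslant0.
\end{equation}
The second inequality holds because moving from $y^k$ towards $v^k$ cannot bring $f$ below $f(y^k)$. For non-smooth $f$, the method of \cite{NGGD} selects a subgradient with this property. One exists, since the maximum of $\la g,u\ra$ over the subgradients at $y$ is at least $\limsup_{t\downarrow0}(f(y+tu)-f(y))/t$ \cite[Proposition~2.1.2]{Cl}.

The next theorem does not assume convexity. Its case $\eps=0$ gives \cite[Theorem~1]{NGGD}.

\begin{theorem}\label{Th:main}
Let \eqref{eq:model} hold. Then $N$ steps of Algorithm~\ref{Alg}, with either option, give
\begin{equation}\label{eq:main}
A_Nf(x^N)\leqslant\min_{x\in E}\psi_N(x)+\frac{\eps A_N}{2}=\psi_N(v^N)+\frac{\eps A_N}{2}
\end{equation}
and $A_N\geqslant\dfrac{N^2}{4L}$.
\end{theorem}

\begin{proof}
Denote $\Delta_k=f(y^k)-f(x^{k+1})$. For $y=y^k$, the right-hand side of \eqref{eq:model} is minimized at $y^k-\frac{G_k}{L}g_k^{\#}$. Option a) takes a minimizer, and the ray of option b) contains both this point and $y^k$. So in both options
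\begin{equation}\label{eq:descent}
\Delta_k+\frac{\eps}{N}\geqslant\frac{G_k^2}{2L},\qquad\Delta_k\geqslant0.
\end{equation}
Hence each equation in line 4 has the form $a^2=pa+s$ with $p>0$, $s\geqslant0$, and $a_{k+1}>0$. Also,
\begin{equation}\label{eq:pay}
a_{k+1}^2G_k^2\leqslant2A_{k+1}\Delta_k+\eps a_{k+1},
\end{equation}
by \eqref{eq:descent} and $a_{k+1}^2=A_{k+1}/L$ in option a), and by \eqref{eq:weight} in option b).

We check \eqref{eq:main} for the indices $k=0,\dots,N$ in turn. For $k=0$ both sides vanish. Suppose that it holds for $k$, take any $x\in E$, and put $r=\|x-v^k\|$. Strong convexity gives $\psi_k(x)\geqslant\psi_k(v^k)+r^2/2$, and \eqref{eq:search} gives $\la g_k,x-y^k\ra\geqslant-G_kr$. Therefore,
\begin{align*}
\psi_{k+1}(x)+\frac{\eps A_k}{2}
&\geqslant A_kf(x^k)+a_{k+1}f(y^k)+\frac{r^2}{2}-a_{k+1}G_kr\\
&\stackrel{\eqref{eq:search}}{\geqslant}A_{k+1}f(y^k)-\frac{a_{k+1}^2G_k^2}{2}
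\stackrel{\eqref{eq:pay}}{\geqslant}A_{k+1}f(x^{k+1})-\frac{\eps a_{k+1}}{2},
\end{align*}
which is the claim for $k+1$.

Now let $j\in\{1,\dots,N\}$ minimize $A_j/j^2$. It suffices to show that $A_j/j^2\geqslant1/(4L)$. By the choice of $j$, or by $A_0=0$ if $j=1$,
\[
A_j-a_j=A_{j-1}\geqslant\Big(1-\frac1j\Big)^2A_j\geqslant\Big(1-\frac2j\Big)A_j,
\qquad\text{so}\qquad t:=\frac{2A_j}{a_j}\geqslant j.
\]
In option a), the equation for $a_j$ reads $4LA_j=t^2$, and we are done. In option b), multiplied by $2A_j/a_j^2$, it reads $2A_jG_{j-1}^2=t^2\Delta_{j-1}+t\eps$. Since $t\geqslant j$ and $\Delta_{j-1}\geqslant0$,
\[
\frac{A_j}{j^2}\geqslant\frac{\Delta_{j-1}+\eps/j}{2G_{j-1}^2}\geqslant\frac1{4L},
\]
where the last step uses $j\leqslant N$ and \eqref{eq:descent}.
\end{proof}

The rates now follow as in \cite{NGGD}. The function $f$ is called $1$-weakly-quasi-convex if $f(y)+\la\nabla f(y),x_*-y\ra\leqslant f(x_*)$ for all $y$; this includes every convex function. In that case $\psi_N(x_*)\leqslant V(x_*,x^0)+A_Nf(x_*)$, and \eqref{eq:main} gives
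\begin{equation}\label{eq:gap}
f(x^N)-f(x_*)\leqslant\frac{V(x_*,x^0)}{A_N}+\frac{\eps}{2}.
\end{equation}

\begin{theorem}\label{Th:rates}
Let $f$ be $L$-smooth and $\eps=0$. Then $\min_{0\leqslant k\leqslant N}G_k^2\leqslant2L(f(x^0)-f(x_*))/N$. If $f$ is also $1$-weakly-quasi-convex, then
\[
f(x^N)-f(x_*)\leqslant\frac{4LV(x_*,x^0)}{N^2},\qquad
\min_{\lceil N/2\rceil\leqslant k\leqslant N}G_k^2\leqslant\frac{64L^2V(x_*,x^0)}{N^3}.
\]
\end{theorem}

\begin{proof}
The bound on $f(x^N)$ follows from \eqref{eq:gap} and Theorem~\ref{Th:main}. By \eqref{eq:search} and \eqref{eq:descent}, we have $\sum_{k=m}^NG_k^2\leqslant2L(f(x^m)-f(x_*))$. For $m=0$ this gives the first claim. For $m=\lceil N/2\rceil$ the sum has at least $N/2$ terms, and $f(x^m)-f(x_*)\leqslant16LV(x_*,x^0)/N^2$, which gives the last claim.
\end{proof}

\section{Universal method}\label{S:univ}

We now take option b) with $\eps>0$ and assume that, for some $\nu\in[0,1]$, some $M_\nu>0$ and all choices of subgradients,
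\begin{equation}\label{eq:holder}
\|\nabla f(x)-\nabla f(y)\|_*\leqslant M_\nu\|x-y\|^\nu,\qquad\forall x,y\in E.
\end{equation}
For the exponents at which this fails we put $M_\nu=+\infty$. Factors with exponent zero are read as $1$.

Option b) uses neither $L$ nor $N$, so the constant $L$ in Theorem~\ref{Th:main} may depend on $N$. This gives \cite[Theorems~8 and~9]{NGGD} with no further study of the iterations.

\begin{theorem}\label{Th:univ}
Let $f$, possibly non-convex, satisfy \eqref{eq:holder}. Then \eqref{eq:main} holds after any number $N\geqslant1$ of steps, and
\begin{equation}\label{eq:growth}
A_N\geqslant\sup_{\nu\in[0,1]}\left[\frac{1+\nu}{1-\nu}\right]^{\frac{1-\nu}{1+\nu}}
\frac{\eps^{\frac{1-\nu}{1+\nu}}}{M_\nu^{\frac2{1+\nu}}}\left(\frac N2\right)^{\frac{1+3\nu}{1+\nu}}.
\end{equation}
If $f$ is $1$-weakly-quasi-convex and $V(x_*,x^0)\leqslant\Theta$, then \eqref{eq:gap} holds, and $f(x^N)-f(x_*)\leqslant\eps$ as soon as, for some $\nu$,
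\begin{equation}\label{eq:compl}
N\geqslant2^{\frac{2+4\nu}{1+3\nu}}\left[\frac{1-\nu}{1+\nu}\right]^{\frac{1-\nu}{1+3\nu}}
\left[\frac{M_\nu}{\eps}\right]^{\frac2{1+3\nu}}\Theta^{\frac{1+\nu}{1+3\nu}}.
\end{equation}
\end{theorem}

\begin{proof}
Fix $\nu$ with $M_\nu<+\infty$ and denote $r=\|x-y\|$. Then
\[
f(x)-f(y)-\la\nabla f(y),x-y\ra\leqslant\frac{M_\nu r^{1+\nu}}{1+\nu}.
\]
For $\nu>0$, the function $f$ is continuously differentiable and this follows by integration. For $\nu=0$ it follows from the mean value theorem, by which $f(x)-f(y)=\la g,x-y\ra$ for a subgradient $g$ at some point of $[y,x]$ \cite[Theorem~2.3.7]{Cl}.

Put $q=\frac{1-\nu}{1+\nu}$ and $L=M_\nu^{\frac2{1+\nu}}\big(\frac{qN}{2\eps}\big)^q$. If $\nu=1$, then $L=M_1$ and \eqref{eq:model} is immediate. If $\nu<1$, it follows from the inequality between the weighted geometric and arithmetic means:
\begin{equation}\label{eq:amgm}
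M_\nu r^{1+\nu}=(Lr^2)^{\frac{1+\nu}2}\Big(\frac{2\eps}{qN}\Big)^{\frac{1-\nu}2}
\leqslant(1+\nu)\Big(\frac{Lr^2}{2}+\frac{\eps}{N}\Big).
\end{equation}
So Theorem~\ref{Th:main} applies, and $N^2/(4L)$ is exactly the expression under the supremum in \eqref{eq:growth}. Condition \eqref{eq:compl} says that this expression is at least $2\Theta/\eps$, so the last claim follows from \eqref{eq:gap}.
\end{proof}

\begin{remark}
Inequalities of the form \eqref{eq:model} can be added. If $f$ is a sum of $m$ convex functions with different H\"older exponents, apply \eqref{eq:amgm} to each of them with $\eps/m$ in place of $\eps$, and call the constants $L_1,\dots,L_m$. Theorem~\ref{Th:main} then gives $A_N\geqslant N^2/(4\sum_iL_i)$. This is an analogue for AGMsDR of \cite[Theorem~1.3]{Gr}.
\end{remark}

\section{Application to linearly constrained problems}\label{S:pd}

In this section, $f$ is convex on a closed convex set $Q$, and the problem is $\min\{f(x):x\in Q,\ \mathbf Ax=b\}$. The dual problem is to minimize
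\[
\varphi(\lambda)=\max_{x\in Q}\{-f(x)+\la\lambda,b-\mathbf Ax\ra\}.
\]
We assume that the maximum is attained. Any maximizer $x(\lambda)$ gives a subgradient $b-\mathbf Ax(\lambda)$ of $\varphi$.

The primal-dual method \cite[Algorithm~7]{NGGD} applies option b) to $\varphi$ with the Euclidean norm, $d(\lambda)=\frac12\|\lambda\|_2^2$, and the starting point $0$. We write $\eta^k,\lambda^k$ for its points $x^k,y^k$. The method takes $g_k=b-\mathbf Ax(\lambda^k)$, with $x(\lambda^k)$ selected so that \eqref{eq:search} holds, and returns
\[
\hat x^N=\frac1{A_N}\sum_{k=0}^{N-1}a_{k+1}x(\lambda^k).
\]
The following statement is \cite[Theorem~12]{NGGD}. Recovering a primal point by such averaging is standard \cite{N05,YTC}.

\begin{theorem}\label{Th:pd}
Let $\varphi$ satisfy \eqref{eq:holder} and have a minimizer $\lambda^*$ with $\|\lambda^*\|_2\leqslant R$, where $R>0$. Then $A_N$ satisfies \eqref{eq:growth}, and
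\[
\|\mathbf A\hat x^N-b\|_2\leqslant\frac{2R}{A_N}+\frac{\eps}{2R},\qquad
|\varphi(\eta^N)+f(\hat x^N)|\leqslant\frac{2R^2}{A_N}+\frac{\eps}{2}.
\]
\end{theorem}

\begin{proof}
Theorem~\ref{Th:univ} gives \eqref{eq:main} and \eqref{eq:growth} for $\varphi$. Denote $\rho=\|\mathbf A\hat x^N-b\|_2$. The linearization of $\varphi$ at $\lambda^k$ equals $-f(x(\lambda^k))+\la\lambda,b-\mathbf Ax(\lambda^k)\ra$. By the convexity of $f$,
\[
\min_\lambda\psi_N(\lambda)\leqslant-A_Nf(\hat x^N)+\min_\lambda\Big\{A_N\la\lambda,b-\mathbf A\hat x^N\ra+\frac12\|\lambda\|_2^2\Big\}
=-A_Nf(\hat x^N)-\frac{A_N^2\rho^2}{2}.
\]
Also, $\varphi(\eta^N)\geqslant\varphi(\lambda^*)\geqslant-f(\hat x^N)-R\rho$. Together with \eqref{eq:main} and $(A_N\rho-2R)^2\geqslant0$, these inequalities give
\[
-R\rho\leqslant\varphi(\eta^N)+f(\hat x^N)\leqslant\frac{\eps}{2}-\frac{A_N\rho^2}{2}\leqslant\frac{\eps}{2}+\frac{2R^2}{A_N}-2R\rho.
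\]
Comparing the two ends, we get $R\rho\leqslant2R^2/A_N+\eps/2$, and both bounds follow.
\end{proof}

\end{document}
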